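# Maximin Shares up to Any $k$ Goods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mishra, Padala and Gujar showed that no multiplicative approximation of the maximin share (MMS) can be guaranteed when agents also have values for the goods they do not receive. They proposed MMS up to any good (MMSX), which these externalities do not affect, and left its existence open. We ask how many goods it takes: what is the least $k$ for which there is always an allocation in which every agent reaches her share by adding *any* $k$ goods from outside her bundle? We study additive valuations, with or without these externalities. For three agents the answer is exactly $2$. For $n\ge3$ agents it is exactly $n-1$ if no good carries more than a $1/(3n^2)$ fraction of an agent's total marginal value, and under this condition the same answer holds for proportionality. Both allocations can be found in polynomial time. In particular, MMSX allocations need not exist for any $n\ge3$. With goods of unrestricted size and $n\ge3$, at least $\lfloor n^2/4\rfloor$ goods are needed, and for $n\ge12$ no number suffices.

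**Keywords:** Resource Allocation · Maximin Share · Proportionality · Externalities

## 1 Introduction

We study the division of $m$ indivisible goods among $n$ agents with additive valuations. An agent may gain or lose when a good goes to somebody else. Mishra, Padala and Gujar [1] introduced the *2-D* domain, in which this gain or loss does not depend on the recipient. Valuations without externalities are called *1-D*. They showed that a 2-D utility is a 1-D utility plus a constant. A guarantee stated as a fraction of a share can be destroyed by this constant, while a guarantee stated in terms of added goods is preserved. It is therefore natural to look for the strongest feasible guarantee of the second kind.

**Fairness Notions.** An agent's maximin share is the utility she can secure by splitting the goods into $n$ bundles and keeping the worst one [2]. MMS allocations need not exist [3, 4]. Two relaxations are defined in [1]. MMS1 lets an agent add the best good she is missing, and MMSX requires that any missing good be enough. MMS1 allocations always exist. The existence of MMSX allocations for goods is left open there.

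The two notions are far apart. Suppose that one of three agents values five goods at $10,10,7,2,1$, so that her share is $10$. MMS1 allows her to receive nothing. MMSX is violated even if she receives the good worth $7$, although any *two* further goods would then bring her to her share.

We call an allocation $\mathrm{MMSX}_k$ if every agent reaches her maximin share by adding any $k$ goods that she does not hold. The notion $\mathrm{PROPX}_k$ is defined in the same way for the proportional share. We ask for the least $k$ that can be guaranteed.

**Our Approach.** Our algorithms give all agents but one their full share. They fill bags with goods in decreasing order of value and complete the last bags at the same moment, using consecutive goods. The remaining agent's loss is then covered by the smallest goods that she is missing.

For the lower bound, we start from an instance with no MMS allocation and break each of its goods into pieces and a small *key*. The pieces have their full value only together with the key. An agent who falls short must take almost all goods smaller than her shortfall, and the other agents need too many of them.

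**Contributions.** All results concern additive valuations over goods and hold in both 1-D and 2-D. An instance is *$\varepsilon$-small* if no good has marginal value above $\varepsilon$ times an agent's 1-D proportional share.

1. Every $\frac1{3n}$-small instance has an allocation that is $\mathrm{PROPX}_{n-1}$, and hence $\mathrm{MMSX}_{n-1}$. It can be found in polynomial time (Theorem 1).
2. Every instance with three agents has an $\mathrm{MMSX}_2$ allocation, which can be found in polynomial time (Theorem 2).
3. Both results are optimal. For every $n\ge3$, an $\mathrm{MMSX}_{n-2}$ allocation need not exist, however small the goods are (Theorem 3). This answers the question of [1] for every number of agents.
4. The order $1/n$ of the smallness condition is optimal. Without a smallness condition, $n\ge3$ agents require $k\ge\lfloor n^2/4\rfloor$ (Corollary 1), and no $k$ suffices for $n\ge12$ (Theorem 4).

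Under negative externalities, the impossibility results persist even if the share is also multiplied by any $\alpha\in[0,1]$ (Corollary 2). For $4\le n\le11$ and goods of unrestricted size, we prove only the lower bound.

### Related Work

*Externalities.* Aziz et al. [5] and Connor et al. [6] study externalities that depend on the recipient. In that model the best possible relaxation of envy-freeness removes $\Theta(\sqrt n)$ items [6]. We stay within the domain of [1].

*Envy-freeness.* Relaxations up to any $k$ goods have been studied for envy-freeness [7, 8], and we borrow the quantifier from there. We know of no earlier study of it for the maximin or proportional share.

*Proportionality.* Proportionality up to one good is always achievable [9]. Proportionality up to any item (PROPX) is achievable for chores [10] but not for goods [11]. The feasible intermediate notions PROPm [12] and PROPavg [13] take the least valuable good in each other bundle and add the maximum or the average of these values. A single large good held alone can dominate either quantity. Our allowance uses the $k$ least valuable missing goods overall. The counterexample of [11] has identical valuations, so it has an MMS allocation and says nothing about MMSX.

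*MMS.* Counterexamples to MMS are usually built from common weights, which leave few balanced partitions, and small corrections that depend on the agent [3, 4, 14, 15]. We use this scheme too. The grid and the corrections in Example 1 follow Procaccia and Wang [3], and the two groups of agents in Example 2 follow Feige, Sapir and Tauber [14]. Since MMS and PROPX each imply MMSX, Theorem 3 strengthens the non-existence of both.

Akrami et al. [16] show that $n-2$ extra copies of *suitably chosen* goods suffice for MMS. Theorem 3 shows that an allowance of $n-2$ *arbitrary* goods does not. The closest negative result is due to Farhat [17], whose instances leave at least $(\log_2^*n-3)/1332$ agents below their shares in every allocation. Adding $2k$ goods of negligible value to these instances rules out $\mathrm{MMSX}_k$ once two agents must fall short, which his bound gives when $\log_2^* n>1335$. We rule out MMSX from $n=3$ and every $k$ from $n=12$.

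## 2 Preliminaries

Let $N=[n]$ be the agents, with $n\ge2$, and let $M$ be a set of $m$ goods. An allocation $A=(A_1,\dots,A_n)$ is a partition of $M$ into possibly empty bundles. We write $B+g$ for $B\cup\{g\}$.

**2-D Valuations.** Agent $i$ obtains $v_{ig}$ if she receives good $g$ and $v'_{ig}$ otherwise. Her utility for a bundle $S$ is
$$u_i(S)=\sum_{g\in S}v_{ig}+\sum_{g\notin S}v'_{ig}.$$
As in [1], utilities for goods are monotone. That is, the *marginal values* $w_i(g)=v_{ig}-v'_{ig}$ are non-negative. Extending $w_i$ and $v'_i$ additively, we have
$$u_i(S)=w_i(S)+v'_i(M).\tag{1}$$
The passage from $\mathcal V=(v,v')$ to the 1-D profile $\mathcal W=(w_1,\dots,w_n)$ is the transformation $\mathfrak T$ of [1].

**Important Definitions.** The maximin share and the proportional share of agent $i$ in $\mathcal W$ are
$$\mu_i=\max_{A}\min_{j\in N}w_i(A_j),\qquad \pi_i=\frac{w_i(M)}n .$$
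Clearly $\mu_i\le\pi_i$. Her maximin share $\mu_i^{\mathcal V}$ in $\mathcal V$ is defined with $u_i$ in place of $w_i$. For proportionality in $\mathcal V$ we use the PROP-E benchmark of [1], namely $\frac1n\sum_j u_i(A_j)$.

**Definition 1 (Shares up to any $k$ goods).** An allocation $A$ is $\mathrm{MMSX}_k$ if
$$u_i(A_i\cup S)\ge\mu_i^{\mathcal V}\qquad\text{for all } i\in N\text{ and all } S\subseteq M\setminus A_i\text{ with }|S|=k.$$
It is $\mathrm{PROPX}_k$ if the same holds with $\frac1n\sum_j u_i(A_j)$ on the right.

Both conditions become weaker as $k$ grows. The case $k=0$ of the first is MMS, and the case $k=1$ is MMSX. The definition in [1] tests only goods of positive value. Our results hold under either convention, because our algorithms allow every $S$ and our counterexamples have strictly positive values. For two agents, cut-and-choose gives an MMS allocation.

**Definition 2 (Small goods).** An instance is *$\varepsilon$-small* if $w_i(g)\le\varepsilon\pi_i$ for all $i\in N$ and $g\in M$.

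## 3 Reduction to Ordered 1-D Valuations

The first lemma applies the argument of [1, Theorem 1] to Definition 1.

**Lemma 1.** *An allocation is $\mathrm{MMSX}_k$ (respectively, $\mathrm{PROPX}_k$) in $\mathcal V$ if and only if it is so in $\mathcal W$. In particular, $\mathrm{PROPX}_k$ implies $\mathrm{MMSX}_k$.*

*Proof.* By (1), we have $\mu_i^{\mathcal V}=\mu_i+v'_i(M)$ and $\frac1n\sum_ju_i(A_j)=\pi_i+v'_i(M)$. The constant $v'_i(M)$ cancels from each inequality. The last claim follows from $\mu_i\le\pi_i$. ∎

We work in $\mathcal W$ until Section 5.5. An instance is *ordered* if $M=[m]$ and $w_i(1)\ge\dots\ge w_i(m)$ for all $i$. Sorting each agent's values gives an ordered instance $\hat w$ with the same shares and the same smallness. We check that the reduction of Bouveret and Lemaître [18] respects our notions.

**Lemma 2.** *From an allocation $\hat A$ for $\hat w$ one can compute, in polynomial time, an allocation $A$ for $w$ with the following property. For every agent $i$, integer $k\ge0$ and number $t$, if $\hat w_i(\hat A_i\cup S)\ge t$ for all $k$-sets $S$ outside $\hat A_i$, then $w_i(A_i\cup S)\ge t$ for all $k$-sets $S$ outside $A_i$.*

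*Proof.* Fix for each agent a ranking consistent with her values. In step $j=1,\dots,m$, the owner of $j$ in $\hat A$ takes her highest-ranked remaining good. This good is among her top $j$.

Thus $|A_i|=|\hat A_i|$, and for every $j$ the bundle $A_i$ contains at least $|\hat A_i\cap[j]|$ of agent $i$'s top $j$ goods. Taking complements, for every $s$ her $s$-th best good outside $A_i$ is worth no more than her $s$-th best good outside $\hat A_i$.

If fewer than $k$ goods lie outside $A_i$, there is nothing to prove. Otherwise, $\min_S w_i(A_i\cup S)$ equals $w_i(M)$ minus the value of the best $m-|A_i|-k$ goods outside $A_i$. This is at least the corresponding quantity for $\hat A_i$. ∎

## 4 Proportionality for Small Goods

We need a form of Hall's theorem that is familiar from the lone-divider method. Alternative (M1) is an envy-free matching in the sense of Aigner-Horev and Segal-Halevi [19].

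**Lemma 3.** *Consider $b\ge1$ bundles and $b+1$ agents, where each bundle is accepted by at least one agent. At least one of the following holds.*

- **(M1)** *A non-empty set of agents can be matched to bundles they accept, so that no unmatched agent accepts a matched bundle.*
- **(M2)** *Whichever agent is left out, the other $b$ agents can be matched to bundles they accept.*

*Proof.* For a set $T$ of bundles, let $\Gamma(T)$ be the set of agents who accept a member of $T$. If $|\Gamma(T)|>|T|$ for every non-empty $T$, Hall's theorem gives (M2).

Otherwise, take an inclusion-minimal non-empty $T$ with $|\Gamma(T)|\le|T|$. Then $|\Gamma(T)|=|T|$, by the hypothesis if $|T|=1$ and by minimality otherwise. Hall's theorem matches $T$ perfectly with $\Gamma(T)$, which gives (M1). ∎

A largest envy-free matching can be computed in polynomial time [19]. We can therefore efficiently find a matching as in (M1) or conclude that (M2) holds.

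**Theorem 1.** *Every $\frac1{3n}$-small instance has a $\mathrm{PROPX}_{n-1}$ allocation in which at least $n-1$ agents receive their full proportional share. It can be computed in polynomial time.*

*Proof.* An agent with $w_i(M)=0$ needs nothing, so we may replace her valuation by any non-zero valuation in the profile. If there is none, the claim is trivial. By scaling and Lemma 2, assume that the instance is ordered, that $w_i(M)=n$, and that $w_i(g)\le\varepsilon=\frac1{3n}$.

An agent *accepts* a set if she values it above $1$. The algorithm keeps $b$ *open bags* and $b+1$ *active* agents, starting with $n-1$ empty bags and all agents. An agent who leaves takes a bag together with one further good, its *lid*, and she accepts this bundle. Goods waiting to be processed form the *stream*, in increasing order of index. We maintain the following invariant.

> **(I)** No active agent accepts an open bag or a bundle that has left.

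Hence every active agent values the open bags and the departed bundles at no more than $n-1$ in total. If $b$ ever reaches $0$, the last agent takes all remaining goods, and the allocation is proportional.

**Phase 1.** Assign the goods $1,\dots,n-1$ as lids, one to each bag. The other goods form the stream. Repeat the following step.

- If some open bag together with its lid is accepted by no active agent, move the first good of the stream into that bag.
- Otherwise, apply Lemma 3 to the bags with their lids. Under (M1), the matched agents leave with their bundles. Under (M2), the phase ends.

A good from the stream is worth no more than any lid, so (I) is preserved. The stream never runs out, since an active agent values everything outside it at no more than $(n-1)(1+\varepsilon)<n$.

Suppose that, at the end of the phase, some active agent values the stream at $1$ or more. Give it to her and serve the other active agents by (M2). The allocation is then proportional.

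Otherwise, every active agent $i$ satisfies
$$n<(n-1-b)+\sum_{B\text{ open}}w_i(B)+b\varepsilon+1,$$
where the four terms bound the departed bundles, the open bags, their lids and the stream. Therefore
$$\sum_{B\text{ open}}\bigl(1-w_i(B)\bigr)<(n-1)\varepsilon.\tag{2}$$

**Phase 2.** Set aside the lids of the open bags. Pad the end of the stream with dummy goods of value zero. A good $g$ *overflows* an open bag $B$ if some active agent accepts $B+g$. In each round, let $g_1,g_2,\dots$ be the current stream, and do one of the following.

- *Filling round.* Suppose that for some $j\in[b]$ there are $j$ open bags that $g_j$ does not overflow. Set aside $g_1,\dots,g_{j-1}$. Move the $j$ goods $g_j,\dots,g_{2j-1}$ into these bags, one to each.
- *Matching round.* Otherwise, $g_j$ overflows at least $b-j+1$ bags for every $j\in[b]$. Taking $j=b,b-1,\dots,1$ in turn, make $g_j$ the lid of a bag that it overflows and that has no lid yet. Apply Lemma 3. Under (M1), the matched agents leave with their bundles, and the unused lids keep their places in the stream. Under (M2), the phase ends.

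Both kinds of round preserve (I). In a filling round this is because every good moved is worth no more than $g_j$.

We claim that at the start of every round, each active agent $i$ has positive value for the stream. Let $P$ be the set of goods moved into bags in filling rounds so far, and let $X$ be the set of goods set aside in those rounds. By (I), each bag that was open at the start of Phase 2 is still worth at most $1$ to $i$, whether or not it has left. So (2) gives $w_i(P)<(n-1)\varepsilon$.

The goods of $P\cup X$ leave the stream in increasing order of index. A filling round sets aside $j-1\le n-2$ goods and then places $j$. Hence, for every $s\ge1$, the $(s+n-2)$-th good of $X$, if it exists, comes after the $s$-th good of $P$. It follows that
$$w_i(X)\le(n-2)\varepsilon+w_i(P)<(2n-3)\varepsilon.$$
Including the lids from Phase 1, the goods set aside are worth less than $(3n-4)\varepsilon<1$. The open bags and departed bundles are worth at most $n-1$. Since $w_i(M)=n$, the claim follows.

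By the claim, no dummy good ever enters a bag. By (I), no dummy good is ever a lid. Every round but the last removes a real good from the stream, so the algorithm runs in polynomial time.

**The allocation.** Suppose that Phase 2 ends under (M2), with lids $F=\{g_1,\dots,g_b\}$. Choose any active agent $\ell$, match the other active agents to the bags with their lids, and give $\ell$ everything else. Every agent other than $\ell$ accepts her bundle. By (I),
$$w_\ell(A_\ell\cup F)\ge n-(n-1)=1.$$

The goods outside $A_\ell$ are of three kinds: the $n-1-b$ lids of agents who left earlier, the contents of the bags, and $F$. Every good in a bag precedes every good of $F$. So $F$ consists of $b$ least valuable goods among those of the last two kinds. Any set $S$ of $n-1$ goods outside $A_\ell$ contains at least $b$ goods of these two kinds. Thus $w_\ell(S)\ge w_\ell(F)$, and $w_\ell(A_\ell\cup S)\ge1$. ∎

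Proportionality needs some bound on the goods even for three agents. With one valuable good and $2k$ negligible ones, some agent misses the valuable good and at least $k$ of the others (compare [12]). We see next that the maximin share needs no such bound for three agents.

## 5 MMS up to Any $k$ Goods

### 5.1 Existence for Three Agents

**Theorem 2.** *Every instance with three agents has an $\mathrm{MMSX}_2$ allocation in which at least two agents receive their full maximin share. It can be computed in polynomial time.*

*Proof.* We use the truncated proportional share of Babaioff, Ezra and Feige [20]. Let $t_i$ be the largest $t\ge0$ with
$$\sum_{g\in M}\min\{w_i(g),t\}\ge3t.$$
Equality holds at $t_i$, and $t_i$ can be computed after sorting the values. An MMS partition shows that $t=\mu_i$ satisfies the inequality, so $t_i\ge\mu_i$.

An agent with $t_i=0$ needs nothing, and we may give her the valuation of an agent $j$ with $t_j>0$. If there is no such $j$, the claim is trivial. Now replace each $w_i(g)$ by $\min\{w_i(g),t_i\}/t_i$ and apply Lemma 2. It suffices to treat an ordered instance with $w_i(M)=3$ and $w_i(g)\le1$, in which every agent's target is $1$.

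Again, an agent accepts a set if she values it above $1$. Call three bags $B_1,B_2,B_3$ *safe* if at most one agent accepts any of them. Start with empty bags and insert the goods in order, each into any bag that keeps the bags safe. Good $1$ can always be inserted.

If all goods are inserted, two agents accept no bag, so they value every bag at exactly $1$. Let the third agent choose first. Then everyone receives at least $1$.

Otherwise, let $x\ge2$ be the first good that cannot be inserted.

*Case 1: some agent accepts a bag.* Say agent $1$ accepts $B_1$. Then agents $2$ and $3$ accept no bag. Inserting $x$ into $B_2$ is unsafe, so one of them, say agent $2$, accepts $B_2+x$. Give $B_1$ to agent $1$, give $B_2+x$ to agent $2$, and give the rest to agent $3$. Then
$$w_3(A_3+x)=3-w_3(B_1)-w_3(B_2)\ge1,$$
and $x$ is a least valuable good outside $A_3$.

*Case 2: no agent accepts a bag.* Then each set $B_j+x$ is accepted by at least two agents. Let $y=x-1$, and say $y\in B_3$. Each of $B_1+x$ and $B_2+y$ is accepted by at least two agents, so we can give them to distinct agents who accept them. The remaining agent $\ell$ takes the rest. Then
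$$w_\ell(A_\ell\cup\{x,y\})=3-w_\ell(B_1)-w_\ell(B_2)\ge1,$$
and $x,y$ are two least valuable goods outside $A_\ell$. ∎

### 5.2 Layered Instances

Both counterexamples use values on widely separated scales, which we describe by vectors.

**Definition 3 (Layered instance).** Fix $k\ge1$. A *layered instance* has finitely many *ordinary* goods and $2kn$ *dust* goods. Agent $i$ assigns a vector $\phi_i(g)\in\mathbb Z^{L+1}$ to each ordinary good $g$. The first $L$ coordinates are called *levels*, and the last is the *correction*. We require the following.

1. The entries at the levels do not depend on $i$. Each ordinary good has a non-zero entry at some level, and its first non-zero entry is positive.
2. There is a *target* $\tau\in\mathbb Z^{L+1}$ with $\tau_{L+1}=0$ such that each agent $i$ can split the ordinary goods into $n$ sets whose $\phi_i$-sums all equal $\tau$.

Agent $i$ values an ordinary good at $\sum_{h=1}^{L+1}\phi_i(g)_h\,\eta^h$ and a dust good at $\eta^{L+2}$, where $\eta>0$ is a small rational number.

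Adding $2k$ dust goods to each set in the second requirement shows that, for all $i$,
$$\mu_i=\pi_i=\mu:=\sum_h\tau_h\eta^h+2k\eta^{L+2}.$$

For a set $S$, let $\phi_i(S)$ be the sum of the vectors of its ordinary goods, and let $\delta(S)$ be its number of dust goods. There are finitely many sets. We may therefore take $\eta$ so small that all goods have positive value and that $w_i(S)-\mu$ always has the sign of the first non-zero entry of
$$\bigl(\phi_i(S)-\tau,\ \delta(S)-2k\bigr).$$

In an allocation $A$, the *surplus* of agent $i$ is $\sigma_i=\phi_i(A_i)-\tau$. She is *ahead* if the first non-zero entry of $\sigma_i$ is positive, and *behind* if it is negative. If $\sigma_i=0$, she is neither. Since the levels are common to all agents,
$$\sum_{i\in N}\sigma_{i,h}=0\qquad\text{for every level }h\le L.\tag{3}$$

**Lemma 4.** *Let $A$ be an allocation in a layered instance.*

1. *If no agent is behind, then every surplus is zero at every level.*
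2. *If $A$ is $\mathrm{MMSX}_k$ and agent $\ell$ is behind, then all other agents are ahead.*

*Proof.* For the first part, consider the first level at which some surplus is non-zero. By (3), some surplus is negative there, and that agent is behind.

For the second part, no amount of dust brings $\ell$ to $\mu$. So fewer than $k$ dust goods lie outside $A_\ell$. Any other agent therefore holds fewer than $k$ dust goods and misses at least $k$. After adding $k$ of them she has fewer than $2k$, so she reaches $\mu$ only if she is ahead. ∎

### 5.3 Non-existence of $\mathrm{MMSX}_{n-2}$

Let $n\ge3$ and $Q=[n]^n$. A *slice in direction $j$* is a set $\{q\in Q:q_j=x\}$ with $x\in[n]$. A *diagonal* is a set of $n$ points, any two of which differ in every coordinate. Each slice meets each diagonal exactly once. Every point lies on a diagonal, and any two points that differ in every coordinate lie on a common diagonal.

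We use the following theorem of Greenwell and Lovász [21]; see also [22].

> *Let $n\ge3$. Suppose that $[n]^r$ is partitioned into $n$ classes so that any two points differing in every coordinate lie in different classes. Then the classes are the $n$ slices in one direction.*

Let $q^*=(n,\dots,n)$. For each agent $i$, define
$$e_i(q)=\begin{cases}(n-1)^2&\text{if }q=q^*,\\ -1&\text{if $q$ differs from $q^*$ in exactly one coordinate, and that coordinate is not $i$},\\ 0&\text{otherwise.}\end{cases}$$
Then $e_i$ sums to $0$ on every slice in direction $i$. On every slice in another direction that avoids $q^*$, it sums to $-1$.

**Example 1.** Fix integers $d,k\ge1$. The levels, in order, are as follows. First comes one level for each diagonal. Then comes one *key level* for each point of $Q$, with $q^*$ last, and with one *spacer level* between any two consecutive key levels. Thus level $L$ is the key level of $q^*$.

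Diagonal levels and spacer levels are called *wide*. The target is $d$ at each wide level and $0$ elsewhere. The table lists the ordinary goods. Entries not shown are zero.

| Goods | Number | Vector for agent $i$ |
|---|---|---|
| Pieces of $q$ on a diagonal $\Delta\ni q$ | $d$ for each pair $(q,\Delta)$ | $+1$ at the level of $\Delta$; $-1$ at the key level of $q$ |
| Key of $q$ | one for each $q$ | the total number of pieces of $q$, at the key level of $q$; correction $e_i(q)$ |
| Spacer goods | $nd$ for each spacer level | $+1$ at that level |

The *block* of $q$ consists of its key and all its pieces. Agent $i$ can group the blocks by the slices in direction $i$ and add $d$ goods from every spacer level to each group. Every group then has vector $\tau$, so this is a layered instance. For small $\eta$, every good is worth less than $\eta$, while $\mu>d\eta$. Hence the instance is $\frac1d$-small.

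The *level of an ordinary good* is the position of its first non-zero entry. This is the only level at which its entry is positive.

**Lemma 5.** *In every allocation for Example 1, some agent is behind.*

*Proof.* Suppose not. By Lemma 4, all surpluses vanish at all levels. At the key level of $q$, this says that the holder of the key holds every piece of $q$. So the blocks are intact, and the allocation induces a partition of $Q$.

At the diagonal levels, it says that every agent has exactly one point of every diagonal. By the Greenwell–Lovász theorem, the agents hold the slices in some direction $j$. Since $n\ge3$, some agent $i\ne j$ holds a slice that avoids $q^*$. Her correction is $-1$, so she is behind, a contradiction. ∎

**Lemma 6.** *If Example 1 has an $\mathrm{MMSX}_k$ allocation, then $k\ge n-1$. If in addition $d\le n-3$, then $k\ge(d+1)(n-1-d)$.*

*Proof.* Let $A$ be such an allocation. By Lemmas 4 and 5, one agent $\ell$ is behind and all others are ahead.

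For $i\ne\ell$, let $\lambda(i)$ be the first level at which $\sigma_i$ is non-zero. If there is no such level, her correction is positive, so she holds the key of $q^*$. In that case put $\lambda(i)=L$. The table gives three facts.

- **(F1)** If $\lambda(i)$ is a key level, then $i$ holds its key. So each key level equals $\lambda(i)$ for at most one $i$.
- **(F2)** If $\lambda(i)$ is wide, then $i$ holds at least $d+1$ goods of that level.
- **(F3)** Agent $i$ holds exactly $d$ goods of every wide level before $\lambda(i)$.

Let $h=\min_{i\ne\ell}\lambda(i)$, and let $s\ge1$ be the number of agents with $\lambda(i)=h$. Since $n-1\ge2$, (F1) gives $h<L$. These $s$ agents have surplus at least $1$ at level $h$, and the other agents who are ahead have surplus $0$ there. By (3), $\sigma_\ell$ vanishes before level $h$, and $\sigma_{\ell,h}\le-s$.

Form a set $S$ from

- all ordinary goods outside $A_\ell$ whose level comes after $h$, and
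- $s-1$ goods of level $h$ outside $A_\ell$.

If $h$ is a key level, then $s=1$ and no good of the second kind is needed. If $h$ is wide, such goods exist by (F2), and each has entry $1$ at $h$.

Adding $S$ leaves the surplus of $\ell$ zero before $h$ and negative at $h$. So $w_\ell(A_\ell\cup S)<\mu$, and the same holds for every subset of $S$. Since $A$ is $\mathrm{MMSX}_k$, we conclude that $k\ge|S|+1$.

Each of the $n-1-s$ agents with $\lambda(i)>h$ holds a good of level $\lambda(i)$, by (F1) and (F2). Hence
$$|S|\ge(s-1)+(n-1-s)=n-2,$$
which proves the first claim.

Now let $d\le n-3$. If $h$ is wide, then $\sigma_{\ell,h}\ge-d$, so $s\le d$. If $h$ is a key level, then $s=1\le d$. Thus at least two agents have $\lambda(i)>h$. No two key levels are adjacent, so (F1) implies that some wide level comes after $h$. Let $h'$ be the first one. At most one level lies between $h$ and $h'$, and it is a key level.

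Consequently, all but at most one of the $n-1-s$ agents with $\lambda(i)>h$ have $\lambda(i)\ge h'$. By (F1)–(F3), each agent with $\lambda(i)\ge h'$ holds at least $d+1$ goods of level $h'$ or later. The possible exception holds a key of level after $h$. Therefore
$$|S|+1\ \ge\ s+1+(n-2-s)(d+1)\ \ge\ (d+1)(n-1-d).$$
The last step holds because the middle expression decreases in $s$, and $s\le d$. ∎

Applying Lemma 6 with $k$ one below each bound gives the following theorem.

**Theorem 3.** *Let $n\ge3$ and $d\ge1$ be integers.*

1. *Some $\frac1d$-small instance with $n$ agents has no $\mathrm{MMSX}_{n-2}$ allocation.*
2. *If $d\le n-3$, some $\frac1d$-small instance with $n$ agents has no $\mathrm{MMSX}_k$ allocation for any $k<(d+1)(n-1-d)$.*

*In these instances all values are positive, and $\mu_i=\pi_i$ for every agent.*

**Corollary 1.** *Let $n\ge3$.*

1. *MMSX allocations need not exist. For three agents, the least $k$ for which $\mathrm{MMSX}_k$ can be guaranteed is $2$.*
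2. *For every $0<\varepsilon\le\frac1{3n}$, the least $k$ that can be guaranteed on $\varepsilon$-small instances is $n-1$, both for $\mathrm{MMSX}_k$ and for $\mathrm{PROPX}_k$.*
3. *For $n\ge4$, an $\mathrm{MMSX}_{n-1}$ allocation need not exist in a $\frac1{n-3}$-small instance.*
4. *On unrestricted instances, $\mathrm{MMSX}_k$ cannot be guaranteed for any $k<\lfloor n^2/4\rfloor$.*

*Proof.* The first two parts combine Theorem 3(1) with Theorems 2 and 1. For the third, take $d=n-3$ in Theorem 3(2) and note that $2(n-2)>n-1$. For the fourth, take $d=\lfloor n/2\rfloor-1$ if $n\ge4$, and use the first part if $n=3$. ∎

### 5.4 Non-existence for Every $k$

With twelve or more agents, four goods that are each worth almost a full share are enough to rule out every $k$.

**Example 2.** Let $n\ge12$, $k\ge1$ and $r=n-4$. The ordinary goods are four *large* goods and goods $a_x,b_x,c_x$ for $x\in[r]$, with subscripts read cyclically. The levels, in order, are as follows. Entries not shown are zero.

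| Level | Entries | Target |
|---|---|---|
| Size | $3$ for a large good; $1$ for every other ordinary good | $3$ |
| Balance | $+1$ for every $a_x$; $-1$ for every $b_x$ | $0$ |
| Position $x$, for each $x\in[r]$ | $+1$ for $a_x$ and $b_x$; $-1$ for $c_{x-1}$ and $c_x$ | $0$ |

Split the agents into two groups of at least six each. For $x\in[r]$, the first group gives correction $x$ to $c_x$ and $-x$ to $a_x$. The second group gives correction $x$ to $c_x$ and $-x$ to $b_x$. All other corrections are zero. Put
$$R_x=\{c_x,a_x,b_{x+1}\},\qquad R'_x=\{c_x,a_{x+1},b_x\}.$$

For the first group, the four large goods taken singly and the triples $R_x$ form a partition into $n$ sets with vector $\tau$. For the second group, the same holds with the triples $R'_x$. So this is a layered instance. For $x<r$, the first group gives $R'_x$ correction $-1$, and the second group gives $R_x$ correction $-1$.

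**Lemma 7.** *In every allocation for Example 2, some agent is behind.*

*Proof.* Suppose not. By Lemma 4, each agent meets the target exactly at every level. By the size level, her ordinary goods are either one large good or a triple of the other goods.

In a triple, the balance level forces equally many $a$-goods and $b$-goods. Summing the position levels shows that their total is twice the number of $c$-goods. So the triple has one good of each kind. If it contains $c_x$, the position levels force it to be $R_x$ or $R'_x$.

The sets $R_x$ and $R'_{x+1}$ share $b_{x+1}$. Hence, if $R_x$ is used, so is $R_{x+1}$. The allocation therefore uses all the $R_x$ or all the $R'_x$. In either case, one of the groups has non-negative correction for only five of the bundles: the four large goods and the triple containing $c_r$. That group has at least six agents, so one of them is behind, a contradiction. ∎

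**Theorem 4.** *For all $n\ge12$ and $k\ge1$, some instance with $n$ agents and positive values has no $\mathrm{MMSX}_k$ allocation.*

*Proof.* Suppose that Example 2 has an $\mathrm{MMSX}_k$ allocation. By Lemmas 4 and 7, all agents except one, $\ell$, are ahead. Let $y_i$ be the number of large goods held by agent $i$.

Every agent $i\ne\ell$ holds goods of total size at least $3+y_i$. If $y_i=0$, this is because she is ahead. If $y_i=1$, she must hold another ordinary good, since otherwise $\sigma_i=0$. If $y_i\ge2$, then $3y_i\ge3+y_i$.

Agent $\ell$ holds goods of total size at least $y_\ell$. The sizes thus sum to at least $3(n-1)+4=3n+1$. But their sum is $12+3r=3n$, a contradiction. ∎

### 5.5 Inverse Externality

For goods with negative externalities, [1, Theorem 2] rules out every multiplicative approximation of MMS. Our examples show that the impossibility remains when the two relaxations are combined.

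**Corollary 2.** *Let $n\ge3$ and $1\le k<\lfloor n^2/4\rfloor$, or let $n\ge12$ and $k\ge1$. There is a 2-D instance with $v_{ig}>0>v'_{ig}$ and $\mu_i^{\mathcal V}>0$ for all $i$ and $g$, such that every allocation $A$ has an agent $i$ and a $k$-set $S\subseteq M\setminus A_i$ with $u_i(A_i\cup S)<0$. In particular, $\alpha\mu_i^{\mathcal V}$ cannot be guaranteed up to any $k$ goods for any $\alpha\in[0,1]$.*

*Proof.* Take a layered instance $\mathcal W$ with no $\mathrm{MMSX}_k$ allocation, from Corollary 1(4) or Theorem 4. Its agents have the common share $\mu=w_i(M)/n$. There are finitely many allocations. So there is $\gamma\in(0,\mu)$ such that every allocation has an agent $i$ and a $k$-set $S$ outside $A_i$ with $w_i(A_i\cup S)<\mu-\gamma$.

Put $\theta=(\mu-\gamma)/(n\mu)$, and define
$$v_{ig}=(1-\theta)w_i(g),\qquad v'_{ig}=-\theta w_i(g).$$
Then $\mathfrak T(\mathcal V)=\mathcal W$ and $v'_i(M)=-(\mu-\gamma)$. By (1), $\mu_i^{\mathcal V}=\gamma>0$, while $u_i(A_i\cup S)<0$ for the agent and set above. ∎

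## 6 Conclusion

We asked how many arbitrary goods an agent must be allowed to add in order to reach her maximin share, under additive 1-D or 2-D valuations. One good cannot be guaranteed to suffice once there are three agents. The exact number is $n-1$ when $n=3$, and also for every $n\ge3$ when the instance is $\frac1{3n}$-small. With goods of unrestricted size it is at least $\lfloor n^2/4\rfloor$ for $n\ge3$, and no finite number works for $n\ge12$.

Two questions remain open. (i) For which $n$ between $4$ and $11$ does some finite $k$ suffice on all instances? (ii) For $n\ge4$, the smallness threshold for $\mathrm{MMSX}_{n-1}$ lies between $\frac1{3n}$ and $\frac1{n-3}$. What is its exact value?
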